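\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\newcommand{\head}[1]{\medskip{\bf\emph{#1 -}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Lower bound for entropy production from the accumulated weight of a relaxing Markov graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weight of a Markov graph is the sum of the absolute probability currents on its edges. Together with the dynamical activity, it bounds the entropy production rate from below. We ask how much weight a system accumulates as it relaxes, and at what cost. For an irreducible master equation with $N$ states, constant rates and detailed balance, we prove that the time-integrated weight $L$ and the entropy production $\Sigma$ obey $\Sigma\geq x-\ln(1+x)$, where $x=2L/(N-1)$, from any initial state. No activity or rate appears, and no larger function of $x$ is valid for all $N$. Under the same assumptions, the supremum of $L$ over $N$-state systems is exactly $N(N-1)/2$. If the barriers may vary in time while the equilibrium distribution stays constant, the supremum is exactly $2^{N-1}-1$.
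\end{abstract}
\maketitle

\head{Introduction}
The second law says that a system cannot relax without producing entropy. For a master equation on $N$ states,
\begin{equation}
\label{master}
\dot p_i=\sum_j J_{ij},\qquad J_{ij}=W_{ij}p_j-W_{ji}p_i,
\end{equation}
the entropy is produced on the edges of a graph, at the rate \cite{Schnakenberg}
\begin{equation}
\sigma=\sum_{i<j}J_{ij}\ln\frac{W_{ij}p_j}{W_{ji}p_i}\geq0 .
\end{equation}
Salazar \cite{Salazar} compared $\sigma$ with the weight of this graph, $\sum_{i<j}|J_{ij}|=zw$, where $z=\sum_{i\neq j}W_{ij}p_j$ is the dynamical activity and $w$ is the normalized weight. His theorem on involutions gives $\sigma\geq 2zw\tanh^{-1}w$. Now consider a whole process, and set
\begin{equation}
L(T):=\int_0^T\sum_{i<j}|J_{ij}|\,dt,\qquad \Sigma(T):=\int_0^T\sigma\,dt .
\end{equation}
We call $L$ the accumulated weight. With $Z=\int_0^Tz\,dt$, Jensen's inequality yields
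\begin{equation}
\label{old}
\Sigma\geq 2L\tanh^{-1}(L/Z).
\end{equation}

Inequalities of this type underlie the thermodynamic speed limits \cite{SFS,Dechant,VuSaito,Nagayama}, each of which contains an activity or a mobility. In a relaxation, $Z$ grows linearly while $L$ converges, so the right side of (\ref{old}) tends to zero. Yet $L(\infty)$ and $\Sigma(\infty)$ are pure numbers, unchanged when all rates are rescaled. This suggests two questions. Does $L$ bound $\Sigma$ without any kinetic factor? And how large can $L$ be?

The difficulty is that currents can reverse, so $L$ is not a distance between the initial and final states. The closest rate-free result is due to Shiraishi and Saito \cite{ShiraishiSaito}. For constant rates with detailed balance, they proved $\Sigma(T/2)\geq D(p(0)|p(T))$, where $D$ is the Kullback-Leibler divergence. This bound concerns net changes, as do recent bounds on the population gained by a state \cite{Returns}. Lengths of trajectories have been studied for gradient flows in the Euclidean norm \cite{Gupta}, and for averaging systems \cite{Chazelle,Hendrickx}. Chazelle's $s$-energy, for example, sums differences across edges, and its bounds depend on the smallest nonzero coupling.

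In this letter we answer both questions for irreducible systems with constant rates and detailed balance. We show that
\begin{equation}
\label{main}
\Sigma(T/2)\geq F\Big(\frac{2L(T)}{N-1}\Big),\qquad F(x):=x-\ln(1+x),
\end{equation}
and that $F$ is the best function valid for all $N$. We also show that $L\leq N(N-1)/2$, which is the best constant for each $N$.

We first express each current through a bounded observable, and then prove the two theorems and their tightness. We apply the results to heat exchange and to networks with hidden states. Finally, we let the barriers depend on time at fixed energies, and find that the supremum of $L$ becomes exponential in $N$.

\head{Formalism}
Let $N\geq2$. We call (\ref{master}) a \emph{relaxation} if the rates are constant and irreducible, and satisfy detailed balance with respect to a probability $q>0$,
\[
c_{ij}:=W_{ij}q_j=c_{ji}\qquad(i\neq j).
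\]
The initial state $p(0)$ is arbitrary. The edges are the pairs $e=\{i,j\}$ with conductance $c_e=c_{ij}>0$. For real functions on the states, define $\langle f,g\rangle=\sum_iq_if_ig_i$ and
\begin{align}
(\Delta f)_i&=q_i^{-1}\sum_jc_{ij}(f_i-f_j),\\
\cE(f,g)&=\langle f,\Delta g\rangle=\sum_{i<j}c_{ij}(f_i-f_j)(g_i-g_j).
\end{align}
The operator $\Delta$ is self-adjoint, and $e^{-t\Delta}$ is a stochastic matrix. The density $h=p/q$ obeys $\dot h=-\Delta h$ and is positive for $t>0$. We have $J_{ij}=c_{ij}(h_j-h_i)$ and
\begin{equation}
\Sigma(T)=D(p(0)|q)-D(p(T)|q).
\end{equation}

We use two standard facts about electrical networks \cite{LyonsPeres}. For an edge $e=\{a,b\}$, let $v$ be the voltage with $v_a=1$, $v_b=0$ and $\Delta v=0$ elsewhere. First, $0\leq v\leq1$ and
\begin{equation}
\label{voltage}
\cE(f,v)=(f_a-f_b)/R_e\quad\text{for all }f,
\end{equation}
where $R_e$ is the effective resistance between $a$ and $b$. Second, by Kirchhoff's theorem, $\ell_e:=c_eR_e$ is the probability that $e$ belongs to a random spanning tree, drawn in proportion to the product of its conductances. In particular, $\sum_e\ell_e=N-1$ (Foster's identity).

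Taking $f=h$ in (\ref{voltage}) gives
\begin{equation}
\label{edgeobs}
J_{ab}=\ell_e\frac{d}{dt}\sum_ip_i(t)v_i .
\end{equation}
Thus every current is proportional to the rate of change of a bounded observable. We write $L_e(T)=\int_0^T|J_{ab}|\,dt$, so that $L=\sum_eL_e$. A \emph{chain} is a system whose graph is a path.

\head{Theorem 1}
\emph{Consider a relaxation and $0<T\leq\infty$. Let $u$ be an observable with $|u_i|\leq1$, and let $m(t)=\sum_ip_i(t)u_i$. Then
\begin{equation}
\label{obs}
\Sigma(T/2)\geq F\Big(\int_0^T|\dot m|\,dt\Big).
\end{equation}
The accumulated weight satisfies (\ref{main}). Moreover, for each $x>0$, the infimum of $\Sigma(\infty)$ over relaxations of all sizes with $2L(\infty)/(N-1)=x$ equals $F(x)$.}

\emph{Proof -}
Fix $0<\theta<1$. For $h>0$ and $|u|\leq1$, define
\begin{align}
G(h,u)&=h\ln h+h\,g(u),\\
g(u)&=-\ln(1-\theta|u|)-\theta|u| .
\end{align}
The function $g$ is twice continuously differentiable, with $0\leq g\leq g(1)$. Putting $\kappa=\theta/(1-\theta|u|)$, we have $|g'|=\kappa-\theta$ and $g''=\kappa^2$. Hence the Hessian of $G$ in a direction $(\alpha,\beta)$ satisfies
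\begin{align}
\frac{\alpha^2}{h}+2g'\alpha\beta+h\kappa^2\beta^2
&\geq2\kappa|\alpha\beta|-2(\kappa-\theta)|\alpha\beta|\nonumber\\
&=2\theta|\alpha\beta| .
\end{align}
Integrate along the segment between two points, and write $\nabla$ for the difference of the values at its ends. With subscripts denoting partial derivatives,
\begin{equation}
\label{twopoint}
\nabla G_h\,\nabla h+\nabla G_u\,\nabla u\geq2\theta|\nabla h||\nabla u| .
\end{equation}

Now let the observable evolve as well, $u(t)=e^{-t\Delta}u$, so that $|u_i(t)|\leq1$. Define
\begin{align}
\Psi(t)&=\sum_iq_iG(h_i(t),u_i(t))\nonumber\\
&=D(p(t)|q)+\sum_ip_i(t)\,g(u_i(t)).
\end{align}
This function is continuous at $t=0$. For $t>0$, applying (\ref{twopoint}) on each edge gives
\begin{equation}
-\dot\Psi=\cE(G_h,h)+\cE(G_u,u)\geq2\theta\,|\cE(h(t),u(t))| .
\end{equation}
By self-adjointness, $\cE(h(t),u(t))=\cE(h(2t),u(0))=-\dot m(2t)$. Let $T$ be finite and put $X=\int_0^T|\dot m|\,dt$. Integrating over $[0,T/2]$ and using $0\leq g\leq g(1)$, we get
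\begin{equation}
\label{linear}
\theta X\leq\Psi(0)-\Psi(T/2)\leq\Sigma(T/2)-\ln(1-\theta)-\theta .
\end{equation}
For $X>0$, the choice $\theta=X/(1+X)$ proves (\ref{obs}). The case $X=0$ is trivial, and $T=\infty$ follows by a limit.

Next take $u=2v-1$, with $v$ the voltage of an edge $e$. By (\ref{edgeobs}),
\begin{equation}
\label{oneedge}
\Sigma(T/2)\geq F\big(2L_e(T)/\ell_e\big).
\end{equation}
The number $2L/(N-1)$ is the average of $2L_e/\ell_e$ with the probabilities $\ell_e/(N-1)$. Since $F$ is increasing, (\ref{main}) follows.

For tightness, fix $\theta\in(0,1)$, $r>1$ and integers $n,M\geq1$. Put $s_k=r^{k-n}$ and $P_k=s_k^{1-\theta}$ for $0\leq k\leq n$. We build a chain with $N-1=M+n$ edges. Its core is a path of $M$ edges with equilibrium probability $s_0$. Of this, a fraction $\eta$ lies on the interior states, and the rest is divided between the left and right ends in the ratio $1:r$. (Take $\eta=0$ if $M=1$.) We extend the chain by wells $k=1,\dots,n$, alternately on the left and on the right, with equilibrium probabilities $s_k-s_{k-1}$. Initially, well $k$ holds probability $P_k-P_{k-1}$, and the core holds $P_0$ in proportion to $q$.

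Separate the time scales as in Lemma A of the Appendix, with the core edges first and then the wells in order. Once well $k$ has joined, the equilibrated block has equilibrium probability $s_k$ and holds probability $P_k$. Let $\eta\to0$. By induction on $k$, the side opposite to well $k$ makes up a fraction $r/(1+r)$ of the block before this well joins, and $1/(1+r)$ afterwards. So at stage $k$ every core edge carries the amount
\begin{equation}
\frac{rP_{k-1}-P_k}{1+r}=P_k\,\frac{r^\theta-1}{1+r}.
\end{equation}
Sum over the stages and the core edges, and let $M\to\infty$ and then $n\to\infty$. With $\gamma=r^{\theta-1}$, the resulting lower bound on $2L(\infty)/(N-1)$ tends to
\begin{equation}
\label{xlimit}
\frac{2(r^\theta-1)}{(1+r)(1-\gamma)} .
\end{equation}

In the variable $l=n-k$, the distributions $p(0)$ and $q$ are the geometric laws $(1-\gamma)\gamma^l$ and $(1-r^{-1})r^{-l}$, with the tail $l\geq n$ lumped into the core. The density $h(0)$ is constant on the core, and lumping cannot increase a divergence. Therefore
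\begin{equation}
\label{slimit}
\Sigma(\infty)\leq\ln\frac{1-\gamma}{1-r^{-1}}+\frac{\theta\gamma\ln r}{1-\gamma}.
\end{equation}
As $r\downarrow1$, (\ref{xlimit}) tends to $x'=\theta/(1-\theta)$, and the right side of (\ref{slimit}) tends to $\ln(1-\theta)+x'=F(x')$.

Given $x$ and $\epsilon>0$, take $x'$ slightly above $x$. We obtain a chain with $2L(\infty)/(N-1)\geq x$ and $\Sigma(\infty)\leq F(x)+\epsilon$. Replacing $p(0)$ by $q+\alpha(p(0)-q)$, with $0<\alpha\leq1$, multiplies $L$ by $\alpha$ and, by convexity, does not increase $\Sigma(\infty)$. A suitable $\alpha$ gives exactly the value $x$. $\square$

\head{Theorem 2}
\emph{Every relaxation on $N$ states satisfies
\begin{equation}
\label{ceiling}
L(\infty)\leq N(N-1)/2 .
\end{equation}
For each $N\geq2$, there are chains that come arbitrarily close to equality.}

\emph{Proof -}
We decompose each current into first-order responses to one bounded signal, and then bound the variation of each response.

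Let $\lambda_1\geq\dots\geq\lambda_{N-1}>0$ be the nonzero eigenvalues of $\Delta$, with orthonormal eigenfunctions $\phi_r$. For an edge $e=\{a,b\}$, define
\begin{equation}
\label{omega}
\omega_{er}=\frac{c_e\,(\phi_r(a)-\phi_r(b))^2}{\lambda_r}\geq0,\qquad\sum_e\omega_{er}=1 .
\end{equation}
The sum rule is the identity $\cE(\phi_r,\phi_r)=\lambda_r$.

Fix $e$ and its voltage $v$. Let $\chi$ be the function with $\langle\chi,f\rangle=f_a-f_b$ for all $f$. Then (\ref{voltage}) reads $\Delta v=\chi/R_e$. Let $\Pi$ be the orthogonal projection onto $\chi^\perp$. It replaces the values at $a$ and $b$ by their $q$-weighted mean, so $0\leq\Pi v\leq1$.

The operator $\Delta'=\Pi\Delta$ on $\chi^\perp$ is the analogue of $\Delta$ for the network in which $a$ and $b$ are merged, with their equilibrium probabilities and conductances added. Write its eigenvalues as $\mu_1\geq\dots\geq\mu_{N-2}>\mu_{N-1}=0$. Cauchy interlacing gives
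\begin{equation}
\label{interlace}
\mu_k\geq\lambda_{k+1},\qquad1\leq k\leq N-2 .
\end{equation}
Define the signal $f(t)=\langle h(0),e^{-t\Delta'}\Pi v\rangle$, and the responses $y_r$ by
\begin{equation}
\label{filter}
\dot y_r=\lambda_r(f-y_r),\qquad y_r(0)=m_0:=\langle h(0),v\rangle\in[0,1].
\end{equation}
We claim that
\begin{equation}
\label{decomp}
J_{ab}=\sum_r\omega_{er}\,\dot y_r .
\end{equation}

To see this, let $s>0$ and $\xi=(s+\Delta')^{-1}\Pi v\in\chi^\perp$. The vector $(s+\Delta)\xi-v$ is annihilated by $\Pi$, so it is a multiple of $\chi$. Since $\Delta v$ is also a multiple of $\chi$, so is $(s+\Delta)(v-s\xi)$. The relation $\langle\chi,v-s\xi\rangle=1$ fixes the multiple:
\begin{equation}
(s+\Delta)^{-1}\chi=\langle\chi,(s+\Delta)^{-1}\chi\rangle\,(v-s\xi).
\end{equation}
Take the inner product with $-c_eh(0)$, and expand $\chi$ in the $\phi_r$. With hats denoting Laplace transforms,
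\begin{equation}
\hat J_{ab}(s)=\sum_r\omega_{er}\frac{\lambda_r}{s+\lambda_r}\big(s\hat f(s)-m_0\big).
\end{equation}
By (\ref{filter}), this is the transform of (\ref{decomp}).

To describe $f$, we use a theorem of Micchelli and Willoughby \cite{MW}. \emph{If a real symmetric matrix $A$ has nonnegative entries and eigenvalues $\alpha_1\leq\dots\leq\alpha_n$, then $\prod_{l\leq k}(A-\alpha_lI)$ has nonnegative entries for each $k\leq n$.} For large $C$, conjugation by a positive diagonal matrix turns $CI-\Delta'$ into such a matrix. Since $\Delta'$ annihilates constants, it follows that
\begin{equation}
Q_k=\prod_{l<k}(I-\Delta'/\mu_l),\qquad1\leq k\leq N-1,
\end{equation}
are stochastic matrices on the merged states.

As in \cite{Fill,Miclo}, let $K(t)$ be the pure birth process that starts at $1$, jumps from $k$ to $k+1$ at rate $\mu_k$, and stops at $N-1$. We have $-\Delta'Q_k=\mu_k(Q_{k+1}-Q_k)$ for $k<N-1$, and $\Delta'Q_{N-1}=0$. Hence $\EE\,Q_{K(t)}$ and $e^{-t\Delta'}$ solve the same initial value problem. Consequently,
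\begin{equation}
f(t)=\EE f_{K(t)},\qquad f_k:=\sum_ip_i(0)(Q_k\Pi v)_i\in[0,1].
\end{equation}

Lemma B of the Appendix now bounds $\int_0^\infty|\dot y_r|\,dt$ by $\sum_{k=1}^{N-1}\lambda_r/(\lambda_r+\mu_k)$, and allows us to omit one term that is at most $1/2$. The last term equals $1$. For $r\geq2$, we may omit the term $k=r-1$ by (\ref{interlace}). Using (\ref{interlace}) on the remaining terms gives, for every $r$,
\begin{equation}
\label{modebound}
\int_0^\infty|\dot y_r|\,dt\leq1+\sum_{l\neq r}\frac{\lambda_r}{\lambda_r+\lambda_l}.
\end{equation}
The right side does not depend on $e$. By (\ref{decomp}) and (\ref{omega}), $L(\infty)$ is at most the sum of these right sides over $r$. Each unordered pair $\{r,l\}$ contributes exactly $1$ to that sum, so
\begin{equation}
L(\infty)\leq(N-1)+\binom{N-1}{2}=\binom N2 .
\end{equation}

For tightness, arrange the states on a line in the order $\dots,5,3,1,2,4,6,\dots$. Take $q_k\propto\epsilon^{N-k}$, and start in state $1$. Apply Lemma A, with the $k$th edge joining state $k+1$ to the block $\{1,\dots,k\}$. Stage $k$ moves all but $O(\epsilon)$ of the probability from state $k$ to state $k+1$. These two states are $k$ edges apart. As $\epsilon\to0$, the resulting lower bound on $L(\infty)$ tends to $1+2+\dots+(N-1)$. $\square$

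\head{Remarks}
Near equilibrium, (\ref{main}) has the quadratic form of Pinsker's inequality, since $F(x)\approx x^2/2$. Far from equilibrium, $F(x)\sim x$, and the cost is linear in the accumulated weight.

Detailed balance cannot be dropped. In the steady state of a ring with rates $1\pm\epsilon$, one has $L(T)=2\epsilon T$ and $\Sigma(T)=L(T)\ln[(1+\epsilon)/(1-\epsilon)]$. Thus $L$ is unbounded, and any given value of it can be accumulated at an arbitrarily small cost.

The proof of (\ref{obs}) uses the heat-flow Bellman method of harmonic analysis, where bilinear estimates of this kind are well established \cite{PV,CD}. The constant in (\ref{linear}) is the logarithm of $e^{-\theta}/(1-\theta)$, which is also the sharp constant in the integral John-Nirenberg inequality \cite{SV}. The half time $T/2$ arises from self-adjointness, as it does in \cite{ShiraishiSaito}. Entropy dissipation along the heat flow has also been used to bound sums of absolute currents in static electrical networks \cite{GNS}.

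\head{Application I: heat exchange}
Consider a relaxation with energy levels $E_i$ that span a range $\Omega>0$. Its mean energy $\bar E(t)$ need not be monotone. Let $Q_{\rm abs}=\int_0^T|d\bar E/dt|\,dt$ be the mean heat absorbed during the intervals in which $\bar E$ rises, plus the mean heat released while it falls. Rescaling the energy to $[-1,1]$ in (\ref{obs}) gives
\begin{equation}
\Sigma(T/2)\geq F(2Q_{\rm abs}/\Omega),
\end{equation}
for any number of levels.

More generally, suppose that the mean of an observable with $|u|\leq1$ makes $n$ successive swings of size $a$. Applying the bound of \cite{ShiraishiSaito} and Pinsker's inequality to each swing gives $\Sigma\geq na^2/2$. That estimate is the better one for a single swing, but it vanishes when a fixed total variation $na$ is divided into many swings. Theorem 1 gives $\Sigma\geq F(na)$, however the variation is divided.

\head{Application II: hidden states}
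Suppose that only the currents among $n\geq2$ states of a relaxation are observed, and let $L_{\rm obs}$ be the weight accumulated on those edges. A spanning tree contains at most $n-1$ of them, so their $\ell_e$ sum to at most $n-1$. Averaging as after (\ref{oneedge}) gives
\begin{equation}
\Sigma(T/2)\geq F\Big(\frac{2L_{\rm obs}(T)}{n-1}\Big).
\end{equation}
Neither the rates nor the number of hidden states is needed. A single observed edge already gives $\Sigma(T/2)\geq F(2L_e(T))$.

\head{Application III: driven barriers}
Keep $q>0$ fixed, and let the conductances $c_{ij}(t)=c_{ji}(t)\geq0$ be locally bounded and piecewise continuous in time. The graph may be disconnected at any instant. This describes driven barriers at fixed energies, which cannot sustain a current \cite{Rahav}. We can determine how much transient weight such driving can produce.

\head{Theorem 3}
\emph{Let $U$ be the set of distinct values of $q(S)=\sum_{i\in S}q_i$ over nonempty proper subsets $S$ of the states. Under driven barriers,
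\begin{equation}
\label{driven}
L(\infty)\leq|U|/2\leq2^{N-1}-1 .
\end{equation}
The supremum over $q$, initial states and protocols is $2^{N-1}-1$. For uniform $q$, the maximum is $(N-1)/2$, and it is attained with constant rates.}

\emph{Proof -}
We use the thermomajorization curve \cite{Ruch,LK},
\begin{equation}
\Lambda_t(s)=\max\Big\{\sum_ia_ip_i(t):0\leq a_i\leq1,\ \sum_ia_iq_i=s\Big\}.
\end{equation}
Sorted partial sums play a similar role in \cite{Hendrickx}. We have $s\leq\Lambda_t(s)\leq1$, and $\Lambda_t(s)$ is locally Lipschitz in $t$. It is nonincreasing in $t$. Indeed, the propagator of (\ref{master}) is stochastic and fixes $q$, so its transpose preserves the constraints on $a$.

For almost every $t$, the function $p$ and all the $\Lambda(s)$ with $s\in U$ are differentiable. At such a time, sort the states by decreasing $h$, and let $S_k$ consist of the first $k$, for $1\leq k<N$. The function $\Lambda(q(S_k))-p(S_k)$ is nonnegative at all times and vanishes at this one. Its derivative therefore vanishes, so
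\begin{equation}
-\frac{d}{dt}\Lambda_t(q(S_k))=\sum_{i\in S_k,\,j\notin S_k}|J_{ij}| .
\end{equation}
Every edge crosses at least one of these cuts, and the numbers $q(S_k)$ are distinct. Hence $\sum_{i<j}|J_{ij}|\leq-\frac{d}{dt}\sum_{s\in U}\Lambda_t(s)$. Integrating, we obtain $L(\infty)\leq\sum_{s\in U}(1-s)$. The involution $s\mapsto1-s$ preserves $U$, so this sum equals $|U|/2$. Since $|U|\leq2^N-2$, (\ref{driven}) follows.

For uniform $q$, we have $|U|=N-1$. A chain started at one end carries the net amount $1-k/N$ across its $k$th edge. These amounts sum to $(N-1)/2$.

For the general supremum, call a protocol \emph{simple} if it starts from a single state and has finitely many steps, each of which opens one edge for a finite time. Let $L_N^*$ be the supremum of $L$ over simple protocols on $N$ states, with $L_1^*=0$. It suffices to show that $L_{N+1}^*\geq2L_N^*+1$.

Take a simple protocol that starts at a state $o$, and discard any steps that move nothing. Add a state $0$ with equilibrium probability $\epsilon$, and multiply the other $q_i$ by $1-\epsilon$. Start at $0$, and open the edge $\{0,o\}$ until $p_0\leq2\epsilon/q_o$. This accumulates weight $1-O(\epsilon)$. From then on, the maximum principle keeps $h$ bounded uniformly in $\epsilon$, so $p_0=O(\epsilon)$.

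Each original step moves some amount $a$ from a state $i$ to a state $j$. This is strictly less than full equilibration of the pair would move. Replace the step by opening $\{i,0\}$ and $\{0,j\}$ alternately, with unit conductance and for unit times. Each opening moves $O(\epsilon)$, and endless repetition would equilibrate the three states. For small $\epsilon$, we can therefore stop after finitely many openings, when $j$ has gained $a+O(\epsilon)$ and $i$ has lost $a+O(\epsilon)$. By induction over the steps, the distribution stays within $O(\epsilon)$ of the original one at the end of each step, so every replacement is possible. The new protocol is simple, and each replaced step accumulates at least $2a-O(\epsilon)$. Letting $\epsilon\to0$ proves the recursion. $\square$

Thus Theorem 2 fails under driven barriers for $N\geq4$. Inequality (\ref{main}) also needs constant rates. If the construction above starts at $o$ and omits the first opening, each added state nearly doubles $L$, while $D(p(0)|q)$ changes only by $O(\epsilon)$.

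\head{Discussion and Conclusions}
At a single instant, the weight of a Markov graph bounds the entropy production rate only in combination with a kinetic factor \cite{Salazar}. Over a relaxation with constant rates and detailed balance, that factor can be replaced by the number of edges in a spanning tree. The best resulting bound that holds for all sizes is $x-\ln(1+x)$.

The accumulated weight is also limited when the available free energy is not. Its supremum is $(N-1)/2$ at infinite temperature, $N(N-1)/2$ in a static energy landscape, and $2^{N-1}-1$ when the barriers are driven. In the last two cases, the extremal constructions send probability repeatedly through nearly empty states.

The tightness in Theorem 1 uses $N\to\infty$. We have not determined the minimum of $\Sigma$ at given $L$ for a fixed $N$.

\head{Appendix}
We prove the two lemmas used above.

\medskip
{\bf Lemma A.} \emph{Fix a path with its edges listed in any order $e_1,\dots,e_{N-1}$, and fix $q$ and $p(0)$. Let $p^{(k)}$ be obtained from $p(0)$ by equilibrating within each component of the graph with edges $e_1,\dots,e_k$. Let $S_e$ be the set of states to the left of $e$. For the conductances $c_{e_k}=\delta^k$,}
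\begin{equation}
\liminf_{\delta\to0}L(\infty)\geq\sum_{k=1}^{N-1}\sum_e\big|p^{(k)}(S_e)-p^{(k-1)}(S_e)\big| .
\end{equation}

\emph{Proof -}
Put $t_0=0$ and $t_k=\delta^{-k-1/2}$. Markov propagators contract the $\ell^1$ norm. By Duhamel's formula, deleting the edges $e_l$ with $l>k$ therefore changes $p(t_k)$ by $O(\delta^{k+1}t_k)=O(\delta^{1/2})$. After this deletion, every nonzero eigenvalue is at least a constant times $\delta^k$, and $\delta^kt_k\to\infty$. Hence $p(t_k)\to p^{(k)}$. Finally, the integral of the absolute current on $e$ over $[t_{k-1},t_k]$ is at least the absolute change of $p(S_e)$. $\square$

\medskip
{\bf Lemma B.} \emph{Let $K(t)$ pass through the stages $1,\dots,n$, with independent exponential durations of rates $\mu_1,\dots,\mu_{n-1}>0$ and a last stage that never ends ($\mu_n=0$). Let $f_k\in[0,1]$ and $\lambda>0$, and let $\dot y=\lambda(\EE f_{K(t)}-y)$ with $y(0)\in[0,1]$. Then
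\begin{equation}
\int_0^\infty|\dot y|\,dt\leq\sum_{k=1}^n\beta_k,\qquad\beta_k:=\frac{\lambda}{\lambda+\mu_k}.
\end{equation}
Any one term with $\beta_l\leq1/2$ may be omitted from the sum.}

\emph{Proof -}
The integral is a convex function of $(f_1,\dots,f_n)$, so we may assume that $f_k\in\{0,1\}$. We have $y=\EE Y$, where $\dot Y=\lambda(f_{K(t)}-Y)$ and $Y(0)=y(0)$. The process $Y$ stays in $[0,1]$. During stage $k$, it moves monotonically in a direction determined by $f_k$ alone.

Let $\zeta_k$ be the mean of $Y$ at the end of stage $k$, with $\zeta_0=y(0)$ and $\zeta_n=f_n$. The duration $\tau_k$ of the stage is independent of the value of $Y$ at its start, and $\EE(1-e^{-\lambda\tau_k})=\beta_k$. So $\zeta_k=(1-\beta_k)\zeta_{k-1}+\beta_kf_k$. With $d_k=|f_k-\zeta_{k-1}|\leq1$,
\begin{equation}
\int_0^\infty|\dot y|\,dt\leq\EE\int_0^\infty|\dot Y|\,dt=\sum_k\beta_kd_k .
\end{equation}
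This proves the first claim.

For the second, put $\rho_k=\min(\zeta_k,1-\zeta_k)$. We have $d_k\leq1-\rho_{k-1}$, and concavity gives $\rho_k\geq(1-\beta_k)\rho_{k-1}$. Together these imply $\beta_kd_k\leq\beta_k+\rho_k-\rho_{k-1}$. Since $\rho_n=0$,
\begin{equation}
\label{tail}
\sum_{k>l}\beta_kd_k\leq\sum_{k>l}\beta_k-\rho_l .
\end{equation}
The distances from $\zeta_l$ to the two ends of $[0,1]$ are $(1-\beta_l)d_l$ and $1-(1-\beta_l)d_l$. If $\beta_l\leq1/2$, both are at least $\beta_ld_l$, so $\beta_ld_l\leq\rho_l$. Adding this to (\ref{tail}), and using $d_k\leq1$ for $k<l$, proves the second claim. $\square$

\end{document}
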